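\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Vind}{V_{\mathrm{ind}}}
\newcommand{\Vlc}{V_{\mathrm{lc}}}

\title[The Largest Gain from Shape Selection]{The Largest Gain from Noise Shape Selection under Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The noise variance needed for $(\varepsilon,\delta)$-differential privacy depends on the shape of the noise, and the best shape depends on the dimension and the sensitivity vector. We determine how much can be gained by selecting it. For every symmetric log-concave reference shape, we find the limit as $\delta\downarrow0$ of the largest factor by which any noise with independent coordinates reduces the variance, over all dimensions and sensitivity vectors. For Laplace noise the factor is $\max\{2,\rho(\varepsilon)\}$, where $\rho$ is explicit and $\rho(1)\approx1.04$. For hyperbolic secant noise it is only $\rho(\varepsilon)\pi^2/8$, and for no such reference shape is it below $6/5$. In the same limit, tuning the generalized Gaussian mechanism saves at most half the variance of the best classical mechanism, and this bound is sharp. The tuned mechanism can nevertheless need twice the optimal log-concave variance, so one fixed shape has a better worst case than the whole tuned family. The proofs rest on a necessary condition for privacy that is uniform over all independent noise, and on a Cram\'er--Rao inequality for higher moments of the score. When $\delta$ is unrestricted, we also find the exact largest gain attainable by log-concave noise and the unique reference distribution that minimizes it.
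\end{abstract}

\maketitle

\section{Introduction}

A vector of statistics is usually made differentially private by adding independent Laplace or Gaussian noise to its coordinates \citep{DMNS,BW}. \citet{ZOZ} recently optimized the noise over the generalized Gaussian family, whose densities are proportional to $e^{-|z/b|^p}$. Their experiments show variance reductions of up to about $24\%$, with an optimal $p$ that depends on the whole sensitivity vector. This leaves three questions. How large can the reduction be? How much more is available outside the generalized Gaussian family? Is there a single shape that makes tuning nearly unnecessary?

Optimal noise is best understood at two extremes. For one query, \citet{GV} proved that staircase noise is optimal under pure differential privacy, and \citet{GDGK} proved that truncated Laplace noise is nearly optimal under approximate differential privacy in high-privacy regimes. For many queries of equal sensitivity, the privacy loss is approximately normal, and the Cram\'er--Rao inequality singles out Gaussian noise \citep{DSZ,Schr}. \citet{WBP} proved that Gaussian noise is asymptotically optimal among all additive noise for Euclidean sensitivity, when the dimension grows and $\delta$ is small and fixed.

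Between these extremes, better noise has been found by optimizing parametric families \citep{Vin,MK,LSW,ZOZ} or by numerically minimizing a R\'enyi divergence \citep{Gil}. Such searches show that some improvement is available. They do not limit what another distribution could achieve in another dimension. A limit of this kind requires a lower bound that holds for arbitrary noise and for sensitivity vectors whose entries have many different sizes, where no central limit theorem applies.

We prove such a bound. Call the ratio of the variance needed by a reference shape to the variance needed by a competitor the \emph{gain}. The main results are:
\begin{enumerate}[leftmargin=2em]
\item A Chernoff-type sufficient condition for privacy has a converse as $\delta\downarrow0$, uniformly over the dimension, the sensitivities and the noise (Theorem~\ref{thm:converse}). This gives the optimal variance of independent symmetric log-concave noise, to first order, for every sensitivity vector.
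\item For every reference shape, we obtain an exact formula for the largest gain as $\delta\downarrow0$ (Theorem~\ref{thm:gain}). Against log-concave competitors it is $2$ for Laplace noise and $\pi^2/8\approx1.234$ for hyperbolic secant noise. The second value is within $3\%$ of the best possible. Arbitrary competitors change these values by at most the explicit factor $\rho(\varepsilon)$.
\item The largest reduction obtained by tuning $p$, relative to the best of $p\in\{1,2,\infty\}$, tends to exactly $50\%$. The largest further reduction obtained by allowing all log-concave shapes also tends to $50\%$ (Theorem~\ref{thm:ggm}).
\item When all privacy parameters are allowed, we obtain a second exact formula for log-concave competitors. It is minimized by a unique reference distribution, which has a flat top and exponential tails (Theorem~\ref{thm:all}).
\end{enumerate}

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:feasible} describes the privacy-feasible variances. Sections~\ref{sec:small} and~\ref{sec:all} treat small and unrestricted $\delta$, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices, and Table~\ref{tab:notation} collects the notation.

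\begin{table}[ht]
\centering\small
\caption{Main notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\Delta$, $\Lambda$ & Sensitivity vector, and $\Lambda=\log(1/\delta)$.\\
$V_g$, $V_p$ & Calibrated variance for shape $g$ and for generalized Gaussian shape $p$.\\
$\Vind$, $\Vlc$ & Optimal variance of independent and of independent log-concave noise.\\
$\rho(\varepsilon)$ & Gain of staircase noise over Laplace noise for one query.\\
$I_f$ & Profile of the density $f$.\\
$J(f)$, $s(f)$, $\psi_f$ & Second moment, supremum and cumulant function of the score.\\
$\psi_*$, $I_*$ & Lower envelopes of $\psi_f$ and $I_f$ at unit variance.\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and Noise Shapes}\label{sec:setup}

\subsection{Differential privacy and calibrated variance}

For a random vector $Z\in\R^d$, a shift $h\in\R^d$ and $t\in\R$, write
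\[
D_t(Z;h):=\sup_A\{\PP(Z\in A)-e^t\,\PP(Z-h\in A)\}.
\]
Let $\varepsilon>0$, $0<\delta<1$ and $\Delta\in[0,\infty)^d\setminus\{0\}$. We call $Z$ \emph{$(\varepsilon,\delta)$-private for $\Delta$} if $D_\varepsilon(Z;h)\le\delta$ whenever $|h_i|\le\Delta_i$ for all $i$. This says that adding $Z$ is $(\varepsilon,\delta)$-differentially private for every query with sensitivity vector $\Delta$. The property is preserved when $Z$ is multiplied by a constant greater than one.

If $Z$ has density $f$, its privacy loss is $L=\log(f(Z)/f(Z+h))$, and $D_t(Z;h)=\E(1-e^{t-L})_+$. Hence, for $r>0$,
\begin{equation}\label{eq:tail}
(1-e^{-r})\,\PP(L>\varepsilon+r)\le D_\varepsilon(Z;h)\le\PP(L>\varepsilon).
\end{equation}

A \emph{shape} is a symmetric log-concave density on $\R$ with variance one. For a shape $g$, let $V_g=V_g(\varepsilon,\delta,\Delta)$ be the infimum of the $v$ for which $\sqrt v\,Z$ is private when the $Z_i$ are independent with density $g$. We write $g_p$ for the generalized Gaussian shape with parameter $p\in[1,\infty]$, and $V_p$ for $V_{g_p}$.

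Let $\Vind$ be the infimum of $\max_i\E Z_i^2$ over all private $Z$ with independent coordinates. No symmetry, density or common distribution is assumed. Let $\Vlc$ be the same infimum when every coordinate has a symmetric log-concave density. Thus $\Vind\le\Vlc\le V_g$.

\subsection{One query under pure differential privacy}

Define
\begin{equation}\label{eq:rho}
\rho(\varepsilon):=\frac{8\sinh^2(\varepsilon/2)}{\varepsilon^2\bigl(1+\cosh^{2/3}(\varepsilon/2)\bigr)}.
\end{equation}
We use the following theorem of \citet{GV}, with their formula written in hyperbolic functions. Among all real random variables $Z$ with $D_\varepsilon(Z;h)=0$ for $|h|\le a$,
\begin{equation}\label{eq:stair}
\min\E Z^2=\frac{2a^2}{\varepsilon^2\rho(\varepsilon)}.
\end{equation}
Laplace noise has variance $2a^2/\varepsilon^2$ under this constraint. The function $\rho$ is continuous and increasing, with $\rho(0+)=1$; see Appendix~\ref{app:setup}. Numerically, $\rho(1)\approx1.04$, and $\rho(\varepsilon)=2$ at $\varepsilon\approx4.12$.

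\subsection{Profiles}

Let $f$ be a symmetric density that is positive and continuous on an open interval and zero elsewhere, with distribution function $F$. Its \emph{profile} is $I_f:=f\circ F^{-1}$ on $(0,1)$. Since
\begin{equation}\label{eq:quantile}
F^{-1}(u)=\int_{1/2}^u\frac{dw}{I_f(w)},
\end{equation}
a larger profile gives a smaller variance. Multiplying the noise by $c$ divides the profile by $c$. Formula \eqref{eq:quantile} gives a bijection between symmetric log-concave densities and positive concave functions symmetric about $1/2$ \citep[Appendix]{Bob}.

The next lemma restates standard facts about trade-off functions of log-concave noise \citep{DRS,Vin,AD} in terms of profiles.

\begin{lemma}[Comparison of noise distributions]\label{lem:profile}
Let $X$ and $Y$ have symmetric log-concave densities $f$ and $g$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $I_g\le I_f$ and $|h|\le a$, then $D_t(Y;h)\le D_t(X;a)$ for all $t\in\R$.
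\item If $I_g(u)\le\lambda+su$ for all $u$, with $s>0$, then $D_{sa}(Y;h)\le\lambda(e^{sa}-1)/s$ for $|h|\le a$.
\end{enumerate}
Moreover, for any two random vectors with independent coordinates, the inequalities $D_t(Y_i;h_i)\le D_t(X_i;a_i)$ for all $i$ and $t$ imply $D_t(Y;h)\le D_t(X;a)$ for all $t$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:setup}.
\end{proof}

\subsection{Scores and their envelope}

A density $f=e^{-U}$ is \emph{admissible} if $U:\R\to\R$ is even and Lipschitz. Its \emph{score} is the symmetric random variable $S=U'(Z)$, where $Z\sim f$. Set
\[
J(f):=\E S^2,\qquad s(f):=\|U'\|_\infty,\qquad \psi_f(\tau):=\log\E e^{\tau S}.
\]
For a shape that is not admissible, put $s(f)=\infty$. For $\tau\ge0$, define
\begin{equation}\label{eq:envelope}
\psi_*(\tau):=\inf\{\psi_f(\tau): f\text{ is admissible with variance }1\}.
\end{equation}

\begin{lemma}[Properties of the envelope]\label{lem:envelope}
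The infimum in \eqref{eq:envelope} is unchanged if $f$ is required to be log-concave. Moreover,
\[
\log(1+\tau^2/2)\le\psi_*(\tau)\le\sqrt2\,\tau,\qquad
\psi_*(c\tau)\le c\,\psi_*(\tau)\quad(0\le c\le1).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:setup}.
\end{proof}

\section{Privacy-Feasible Variances for Independent Noise}\label{sec:feasible}

\subsection{A sufficient condition}

The following bound involves the noise only through its score. The combination of Jensen's and H\"older's inequalities in its proof goes back to \citet{Cru}.

\begin{lemma}[Privacy from the score]\label{lem:sufficient}
Let $Z$ have independent coordinates with admissible densities $f_i$. If, for some $\alpha>1$,
\[
\sum_{i=1}^d\psi_{f_i}(\alpha\Delta_i)\le(\alpha-1)\varepsilon-\Lambda,
\]
then $Z$ is $(\varepsilon,\delta)$-private for $\Delta$.
\end{lemma}

\begin{proof}
Consider one coordinate, with density $f=e^{-U}$ and sensitivity $a$. Put $\theta=\alpha-1$ and $N(h)=\int f(z)^\alpha f(z+h)^{-\theta}dz$. This function is even and bounded on $[-a,a]$. For $0<h\le a$,
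\[
N(h)\le\frac1h\int_0^h\!\!\int f(z)e^{\theta hU'(z+u)}\,dz\,du
\le\frac1h\int_0^hN(u)^{1/\alpha}e^{\theta\psi_f(\alpha h)/\alpha}\,du.
\]
The first step is Jensen's inequality. The second is H\"older's inequality for the measure $f(z+u)\,dz$, with exponents $\alpha$ and $\alpha/\theta$. Taking the supremum over $h$ gives
\begin{equation}\label{eq:renyi}
\sup_{|h|\le a}N(h)\le e^{\psi_f(\alpha a)}.
\end{equation}
By independence, the total privacy loss satisfies $\E e^{\theta L}\le\delta e^{\theta\varepsilon}$. Markov's inequality and \eqref{eq:tail} finish the proof.
\end{proof}

\subsection{A uniform necessary condition}

Lemma~\ref{lem:sufficient} cannot be reversed as it stands, because private noise need not have a score or finite R\'enyi divergences. It can be reversed after passing to the envelope. Define the nondecreasing function
\[
\Psi_\varepsilon(\tau):=\min\bigl\{\psi_*(\tau),\ \tau\sqrt{2/\rho(\varepsilon)}\bigr\}.
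\]

\begin{theorem}[Necessary condition for arbitrary independent noise]\label{thm:converse}
For every $\varepsilon,\eta>0$ there is $\delta_0=\delta_0(\varepsilon,\eta)>0$ with the following property. Let $\delta<\delta_0$, and let $d$ and $\Delta$ be arbitrary. Suppose that $Z$ has independent coordinates, that $\E Z_i^2\le\sigma_i^2$ with $\sigma_i>0$, and that $Z$ is $(\varepsilon,\delta)$-private for $\Delta$. Then, for some $\alpha>1$,
\begin{equation}\label{eq:converse}
\sum_{i=1}^d\Psi_\varepsilon\!\left(\frac{\alpha\Delta_i}{(1+\eta)\sigma_i}\right)\le(\alpha-1)\varepsilon-\Lambda.
\end{equation}
If the $Z_i$ have symmetric log-concave densities, the conclusion holds with $\psi_*$ in place of $\Psi_\varepsilon$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The proof smooths the noise and divides the coordinates into two groups. Those with small normalized sensitivity are exponentially tilted. The others are treated as under pure differential privacy, using \eqref{eq:stair}. The tilt and the division are chosen together so that the resulting event has probability about $\delta^{1-\xi}$, for a small $\xi>0$.

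\begin{corollary}[Optimal variance for every sensitivity vector]\label{cor:optimal}
Let
\[
V^\sharp:=\inf\Bigl\{\sigma^2:\ \sum_i\psi_*(\alpha\Delta_i/\sigma)\le(\alpha-1)\varepsilon-\Lambda\ \text{ for some }\alpha>1\Bigr\}.
\]
For fixed $\varepsilon$, as $\delta\downarrow0$ and uniformly in $d$ and $\Delta$,
\[
\Vlc\le V^\sharp\le(1+o(1))\Vlc,\qquad V^\sharp\le(1+o(1))\rho(\varepsilon)\Vind.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:envelope}, enlarging a feasible $\sigma$ makes the defining inequality strict. We can then choose for each coordinate a nearly minimizing shape in \eqref{eq:envelope} and apply Lemma~\ref{lem:sufficient}. This gives $\Vlc\le V^\sharp$. The other bounds follow from Theorem~\ref{thm:converse} and $\psi_*(\tau/\sqrt{\rho(\varepsilon)})\le\Psi_\varepsilon(\tau)$.
\end{proof}

\section{The Largest Gain as $\delta$ Approaches Zero}\label{sec:small}

\subsection{An arbitrary reference shape}

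For an admissible shape $g$, define
\[
G(g):=\inf\bigl\{v>0:\ \psi_g(\tau/\sqrt v)\le\psi_*(\tau)\text{ for all }\tau\ge0\bigr\}.
\]
For other shapes, put $G(g)=\infty$.

\begin{theorem}[Exact largest gain]\label{thm:gain}
For every shape $g$ and every $\varepsilon>0$,
\[
\lim_{\delta\downarrow0}\,\sup_{d,\Delta}\frac{V_g}{\Vlc}=G(g),
\qquad
\lim_{\delta\downarrow0}\,\sup_{d,\Delta}\frac{V_g}{\Vind}
=\max\Bigl\{G(g),\ \rho(\varepsilon)\frac{s(g)^2}{2}\Bigr\}.
\]
The limits are the same if the competitors must have identically distributed coordinates.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

Two lower bounds on $G(g)$ are immediate. The densities of \citet{Hub} have $U(z)=z^2/2$ plus a constant on $[-k,k]$, continued along the tangent lines. Scaled to variance one, they are admissible shapes with $J\to1$ as $k\to\infty$. Comparing $g$ with them as $\tau\downarrow0$, and with the Laplace shape as $\tau\to\infty$, gives
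\begin{equation}\label{eq:two}
G(g)\ge\max\{J(g),\ s(g)^2/2\}.
\end{equation}
The two terms correspond to infinitely many queries and to a single query. We show next that, for several natural shapes, no intermediate case is worse.

\subsection{Laplace, logistic and hyperbolic secant noise}

\begin{lemma}[Cram\'er--Rao inequality for higher moments]\label{lem:moments}
Let $f=e^{-U}$ be a density with $U:\R\to\R$ locally Lipschitz and $\E Z^2=1$. Then $S=U'(Z)$ satisfies, for every integer $k\ge1$,
\[
\E S^{2k}\ge\Bigl(2-\frac1k\Bigr)^{k-1}\ge\prod_{j=1}^k\Bigl(2-\frac1j\Bigr)=2^{-k}\binom{2k}{k}.
\]
\end{lemma}

\begin{proof}
Only the first inequality needs proof. Put $n=2k$, $q=n/(n-1)$ and $c=\|S\|_n$, and assume $c<\infty$. Integration by parts gives $\E\varphi'(Z)=\E[\varphi(Z)S]$ whenever $\varphi(Z)$, $\varphi'(Z)$ and $\varphi(Z)S$ are integrable. For $\varphi(z)=z$, H\"older's inequality gives the classical bound $1\le c\|Z\|_q$ \citep{Bar}, which settles $k=1$.

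Let $k\ge2$ and $r=1-2/n$. For $\varphi(z)=\operatorname{sgn}(z)|z|^{2/q}$ we have $\|\varphi(Z)\|_q=1$, so $(2/q)\E|Z|^r\le c$. Since $r<q<2$, interpolation between moments gives
\[
\E|Z|^q\le(\E|Z|^r)^\theta,\qquad \theta=\frac{2-q}{2-r}=q\,\frac{n-2}{n+2}.
\]
Therefore $c^{-1}\le(qc/2)^{(n-2)/(n+2)}$. This rearranges to $c^{n}\ge(2/q)^{k-1}$, and $2/q=2-1/k$.
\end{proof}

The numbers $2^{-k}\binom{2k}{k}$ are the even moments of the arcsine distribution on $[-\sqrt2,\sqrt2]$. That distribution is itself the law of a score, namely the score of the hyperbolic secant density
\begin{equation}\label{eq:sech}
\frac{\sqrt2}{\pi}\operatorname{sech}(\sqrt2\,z),\qquad\text{whose variance is }\pi^2/8.
\end{equation}
Indeed, if $F$ is its distribution function, then $\sqrt2\tanh(\sqrt2\,z)=-\sqrt2\cos(\pi F(z))$.

\begin{corollary}[Explicit values]\label{cor:values}
The limits in Theorem~\ref{thm:gain} are as follows.
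\begin{center}
\begin{tabular}{lcc}
\toprule
Reference shape & Log-concave competitors & All independent competitors\\
\midrule
$g_p$ with $p>1$ & $\infty$ & $\infty$\\
Laplace & $2$ & $\max\{2,\rho(\varepsilon)\}$\\
Logistic & $\pi^2/6$ & $\rho(\varepsilon)\pi^2/6$\\
Hyperbolic secant & $\pi^2/8$ & $\rho(\varepsilon)\pi^2/8$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The shapes $g_p$ with $p>1$ are not admissible. Scale the other three to variances $2$, $\pi^2/6$ and $\pi^2/8$. Their scores are then a random sign, a uniform variable on $[-\sqrt2,\sqrt2]$ and an arcsine variable on that interval. The corresponding moments of order $2k$ are $1$, $2^k/(2k+1)$ and $2^{-k}\binom{2k}{k}$, each of which is at most $\prod_{j\le k}(2-1/j)$. By Lemma~\ref{lem:moments} and the power series of $\cosh$, all three cumulant functions lie below $\psi_*$. This bounds $G$ from above. The matching lower bounds come from \eqref{eq:two}: the Laplace shape has $J=2$ and $s^2/2=1$, and the other two have $s^2/2=\pi^2/6$ and $\pi^2/8$.
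\end{proof}

\begin{proposition}[Limit on fixed shapes]\label{prop:lower}
Every shape satisfies $G(g)\ge6/5$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Other sensitivity sets and criteria]
The upper bounds in Theorem~\ref{thm:gain} are proved by multiplying each coordinate's variance by the same factor, which does not depend on $\Delta$. They therefore hold for every weighted sum of coordinate variances, and for every sensitivity set that is a union of centred boxes, such as an $\ell_r$ ball.
\end{remark}

\begin{remark}[A non-asymptotic form for R\'enyi divergence]
Let $f$ be a shape with full support. Convexity gives $L\ge hS$, so $\E e^{(\alpha-1)L}\ge\E e^{(\alpha-1)hS}$ for $\alpha>1$. By Lemma~\ref{lem:moments} and \eqref{eq:renyi}, hyperbolic secant noise of variance $\frac{\pi^2}{8}(\frac{\alpha}{\alpha-1})^2$ has R\'enyi divergence of order $\alpha$ no larger than that of $f$, at every shift. For shapes with bounded support, the divergence is infinite at every nonzero shift.
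\end{remark}

\subsection{The generalized Gaussian mechanism}

The first ratio below determines the variance improvement computed numerically by \citet{ZOZ}. The second measures the cost of staying inside their family.

\begin{theorem}[Value and cost of tuning $p$]\label{thm:ggm}
For every $\varepsilon>0$,
\[
\lim_{\delta\downarrow0}\,\sup_{d,\Delta}\frac{\min\{V_1,V_2,V_\infty\}}{\inf_{p\in[1,\infty]}V_p}=2,
\qquad
\lim_{\delta\downarrow0}\,\sup_{d,\Delta}\frac{\inf_{p\in[1,\infty]}V_p}{\Vlc}=2.
\]
The second limit is the same if the competitors must have identically distributed coordinates.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ggm}.
\end{proof}

The first limit is approached when one coordinate carries half of $\|\Delta\|_2^2$ and the rest is spread evenly over many coordinates. This agrees with the experiments of \citet{ZOZ}, whose largest variance improvement occurs at $\Delta=(3.5,1,1,1,1)$. On the vectors that approach the second limit, untuned hyperbolic secant noise needs asymptotically at most $\pi^2/16\approx62\%$ of the variance of the optimally tuned generalized Gaussian mechanism.

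\section{The Largest Gain over All Privacy Parameters}\label{sec:all}

When $\delta$ is not small, truncation becomes useful and a different envelope governs the gain. For $s,\lambda\ge0$, not both zero, let
\[
\ell_{s,\lambda}(u):=\lambda+s\min\{u,1-u\}.
\]
This is the profile of a truncated Laplace density, with the uniform ($s=0$) and Laplace ($\lambda=0$) densities as limiting cases. For $s,\lambda>0$, the density is proportional to $e^{-s|z|}$ on $|z|\le A/s$, where $\lambda=s/(2(e^A-1))$. Its variance is one exactly when $s$ equals
\[
s_A:=\Bigl(2-\frac{A^2+2A}{e^A-1}\Bigr)^{1/2}.
\]
Define
\begin{equation}\label{eq:Istar}
I_*(u):=\inf_{A>0}\,s_A\Bigl(\min\{u,1-u\}+\frac1{2(e^A-1)}\Bigr).
\end{equation}
This function is concave and symmetric. A density bounded by $c$ has variance at least $1/(12c^2)$, with equality in the uniform case, so $I_*(1/2)=1/\sqrt{12}$. Hence $I_*$ is positive on $(0,1)$ and is the profile of a symmetric log-concave variable $Z_*$. Put
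\[
C_*:=\E Z_*^2=2\int_0^{1/2}\Bigl(\int_u^{1/2}\frac{dw}{I_*(w)}\Bigr)^2du.
\]
Numerical integration gives $C_*\approx1.74$; no proof uses this value. For any real random variable $Y$ with $\E Y^2=1$, define $V_Y$ in the same way as $V_g$, and set
\[
R(Y):=\sup_{\varepsilon,\delta,d,\Delta}\frac{V_Y}{\Vlc}.
\]

\begin{theorem}[The best fixed distribution]\label{thm:all}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $Y$ has shape $g$, then $R(Y)=\sup_{0<u<1}(I_g(u)/I_*(u))^2$. For Laplace noise, $R(Y)=6$.
\item Every $Y$ with $\E Y^2=1$ satisfies $R(Y)\ge C_*$. Equality holds if and only if $Y$ has the distribution of $Z_*/\sqrt{C_*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

The same distribution competes with arbitrary independent noise at an additive cost.

\begin{proposition}[Arbitrary competitors]\label{prop:additive}
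Suppose that $Z$ has independent coordinates with $\E Z_i^2=\sigma_i^2$ and is $(\varepsilon,\delta)$-private for $\Delta$. Then so is the noise whose coordinates are independent and distributed as $(\sigma_i+\Delta_i)Z_*$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:additive}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For small $\delta$ and $\varepsilon\le4$, no noise with independent coordinates improves on exactly calibrated Laplace noise by more than a factor $2+o(1)$ in variance. Tuning the generalized Gaussian mechanism attains this factor for some sensitivity vectors and misses it entirely for others. Hyperbolic secant noise is within $\pi^2/8+o(1)$ of the log-concave optimum for all of them.

Several questions remain open. The threshold $\delta_0$ in Theorem~\ref{thm:converse} is not explicit, so the limits in Section~\ref{sec:small} are not guarantees at a prescribed $\delta$; Section~\ref{sec:all} provides those. We do not know whether the first ratio in Theorem~\ref{thm:ggm} is at most $2$ for every $\delta$, and we have only located $\inf_gG(g)$ between $6/5$ and $\pi^2/8$. Finally, independence is a real restriction, since dependent noise such as that of \citet{HT} can do better.

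\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:setup}

\subsection{Monotonicity of $\rho$}

With $y=\varepsilon/2$,
\[
\frac2{\rho(\varepsilon)}=\Bigl(\frac y{\sinh y}\Bigr)^2+\Bigl(\frac{y\cosh^{1/3}y}{\sinh y}\Bigr)^2.
\]
The first term is decreasing. The logarithmic derivative of the second has the sign of $3\sinh2y-2y(2+\cosh2y)$. In the power series of this expression, the linear term vanishes, and the coefficient of $(2y)^{2k+1}$ is $3/(2k+1)!-1/(2k)!\le0$ for $k\ge1$. Hence the second term is decreasing too.

\subsection{Proof of Lemma~\ref{lem:profile}}

By symmetry, take $h\ge0$. For a log-concave density, the ratio $f(z)/f(z+h)$ is nondecreasing, so half-lines suffice in the definition of $D_t$. Thus
\[
D_t(X;h)=\sup_{0<u<1}\{F(F^{-1}(u)+h)-e^tu\}.
\]
By \eqref{eq:quantile}, $F(F^{-1}(u)+h)$ is the supremum of the $u'\in[u,1)$ with $\int_u^{u'}dw/I_f(w)\le h$. It is nondecreasing in $I_f$ and in $h$, which proves (i). Under the hypothesis of (ii), the corresponding $u'$ for $g$ satisfies $\lambda+su'\le e^{sa}(\lambda+su)$, which proves (ii).

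For the last statement, separate one coordinate $i$, and let $L'\in(-\infty,\infty]$ be the privacy loss of the others, defined through densities with respect to any dominating measure. Fubini's theorem gives $D_t(Y;h)=\E D_{t-L'}(Y_i;h_i)$, with $D_{-\infty}=1$. We can therefore replace the coordinates one at a time. \qed

\subsection{Proof of Lemma~\ref{lem:envelope}}

Let $f$ be admissible with variance one, and let $Q$ be the quantile function of its score. Since $f'=-U'f$,
\[
I_f(u)=-\E\bigl[S\,\mathbf 1_{\{Z\le F^{-1}(u)\}}\bigr]\le-\int_0^uQ(w)\,dw=:\widetilde I(u).
\]
The function $\widetilde I$ is concave, symmetric and Lipschitz, and it vanishes at $0$ and $1$. It is therefore the profile of an admissible log-concave density. The score of that density at its $u$-quantile is $-\widetilde I'(u)=Q(u)$, so it has the law of $S$. The variance is at most one, and scaling it up to one can only decrease the cumulant function. This proves the first assertion.

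The identity $\E[ZS]=1$ gives $J(f)\ge1$, so $\E\cosh(\tau S)\ge1+\tau^2/2$. The Laplace shape has $|S|=\sqrt2$, which gives the upper bound. The last inequality holds for each $\psi_f$ by convexity, and passes to the infimum. \qed

\section{Proofs for Section~\ref{sec:feasible}}\label{app:converse}

We prove Theorem~\ref{thm:converse}. Put $\bar s=\sqrt{2/\rho(\varepsilon)}$ in the general case and $\bar s=\sqrt2$ in the log-concave case. Write $\Psi(\tau)=\min\{\psi_*(\tau),\bar s\tau\}$, which equals $\psi_*$ in the log-concave case. Fix a small $\xi\in(0,1/4)$ and let $s=(1-\xi)\bar s$. All constants below, and all requirements that $\delta$ be small, depend only on $\varepsilon$ and $\xi$.

\subsection{Symmetrization and smoothing}

Discard the coordinates with $\Delta_i=0$. The remaining $Z_i$ are not constant, and since $\Psi$ is nondecreasing we may assume $\E Z_i^2=\sigma_i^2$.

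Let $r_i$ be independent random signs. The vector $(r_iZ_i)$ is a mixture of reflections of $Z$, each of which is private, so it is private. Adding independent noise also preserves privacy. Let $W_i$ be independent with the unit-variance density $w(z)=\frac12\operatorname{sech}(\pi z/2)$, and set
\[
Y_i=\frac{r_iZ_i/\sigma_i+\xi W_i}{\sqrt{1+\xi^2}},\qquad
a_i=\frac{\Delta_i}{\sigma_i\sqrt{1+\xi^2}}.
\]
Then $Y$ is $(\varepsilon,\delta)$-private for $(a_i)$, and its coordinates are independent and symmetric with variance one. Bounds of the form $|w'|,|w''|\le cw$ are preserved by convolution with a probability measure. Hence $Y_i$ has density $e^{-U_i}$ with
\begin{equation}\label{eq:regular}
|U_i'|\le M,\qquad |U_i''|\le M,\qquad M=M(\xi).
\end{equation}
Let $\mathcal U$ be the set of even $C^2$ functions $U$ that satisfy \eqref{eq:regular} and for which $e^{-U}$ is a density of variance one. In the log-concave case, we also require $U$ to be convex. The $U_i$ have this property because convolution preserves log-concavity.

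\subsection{A single coordinate}

Choose $\varepsilon'>\varepsilon$. In the general case, take it close enough to $\varepsilon$ that $s^2<2/\rho(\varepsilon')$.

\begin{lemma}\label{lem:single}
There is $p_0\in(0,1)$ such that, for every $U\in\mathcal U$ and $0<a\le\varepsilon'/s$, some $h\in[-a,a]$ satisfies
\[
\PP\{U(Y+h)-U(Y)>sa\}\ge p_0,\qquad Y\sim e^{-U}.
\]
\end{lemma}

\begin{proof}
Otherwise, there are $U_n\in\mathcal U$ and $a_n\to a_\infty\in[0,\varepsilon'/s]$ for which the supremum of these probabilities over $|h|\le a_n$ tends to zero. The values $U_n(0)$ are bounded, because $U_n$ is $M$-Lipschitz and the mass of $[-2,2]$ lies in $[3/4,1]$. Along a subsequence, $U_n\to U$ and $U_n'\to U'$ locally uniformly. By tightness and Fatou's lemma, $e^{-U}$ is a density with second moment at most one.

We claim that for every $a\in(0,\varepsilon'/s]$ there are $z$ and $|h|\le a$ with
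\begin{equation}\label{eq:violate}
U(z+h)-U(z)>sa.
\end{equation}
In the general case, failure of \eqref{eq:violate} and formula \eqref{eq:stair} would make the second moment at least $2/(s^2\rho(sa))\ge2/(s^2\rho(\varepsilon'))>1$. In the log-concave case, $s<\sqrt2$ and $\rho(0+)=1$, so the same argument proves \eqref{eq:violate} for small $a$. Then $U'>s$ on a half-line, by evenness and convexity, and \eqref{eq:violate} follows for all $a$.

If $a_\infty>0$, apply \eqref{eq:violate} with $a=a_\infty$ and take $h_n=ha_n/a_\infty$. If $a_\infty=0$, then \eqref{eq:violate} and evenness give a point $z$ with $U'(z)>s$, and we take $h_n=a_n$. In both cases, for large $n$, the inequality $U_n(y+h_n)-U_n(y)>sa_n$ holds on a fixed neighbourhood of $z$. The probability of that neighbourhood is bounded away from zero, which is a contradiction.
\end{proof}

If some $a_i$ exceeded $\varepsilon'/s$, then Lemma~\ref{lem:single} with $a=\varepsilon'/s$ and \eqref{eq:tail} would give $\delta\ge p_0(1-e^{\varepsilon-\varepsilon'})$. Thus, for small $\delta$, the lemma applies to every pair $(U_i,a_i)$. Let $h_i$ be the shift it supplies. For small $\delta$, \eqref{eq:tail} also shows that the privacy loss $L$ of $Y$ at any permitted shift satisfies
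\begin{equation}\label{eq:quantbound}
\PP(L\ge x)\ge\delta^{1-\xi/2}\quad\Longrightarrow\quad x\le(1+\xi)\varepsilon.
\end{equation}

\subsection{Choice of the tilt}

We will find $t>0$ such that
\begin{equation}\label{eq:goal}
\Lambda+\sum_i\Psi(ta_i)\le\frac{1+\xi}{1-2\xi}\,t\varepsilon.
\end{equation}
This suffices. Indeed, \eqref{eq:goal} forces $t\to\infty$ as $\delta\downarrow0$, uniformly in the other data. Put $\alpha=1+t(1+\xi)/(1-2\xi)$. If first $\xi$ and then $\delta$ is small enough, then $ta_i\ge\alpha\Delta_i/((1+\eta)\sigma_i)$, and \eqref{eq:converse} follows.

Let $\beta=\log(1/p_0)$. Suppose first that $d\beta<(1-\xi)\Lambda$. At the shift $(h_i)$, the loss exceeds $s\sum_ia_i$ with probability at least $p_0^d\ge\delta^{1-\xi}$. By \eqref{eq:quantbound}, $\bar s\sum_ia_i\le\varepsilon(1+\xi)/(1-\xi)$. Since $\Psi(\tau)\le\bar s\tau$, inequality \eqref{eq:goal} holds for all large $t$.

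Now suppose that $d\beta\ge(1-\xi)\Lambda$. Order the coordinates so that $a_1\ge\dots\ge a_d$, put $X=\beta/(\xi s)$, and define
\[
L_i=U_i(Y_i+a_i)-U_i(Y_i),\qquad \phi_i(t)=\log\E e^{tL_i},\qquad H_i(t)=t\phi_i'(t)-\phi_i(t).
\]
The mean $\E L_i$ is a relative entropy, so $\phi_i(t)\ge0$ for $t\ge0$. The quantity $\phi_i''(t)$ is the variance of $L_i$ under the law tilted by $e^{tL_i}$. If $ta_i\le X$, then $|tL_i|\le MX$. For $0\le u\le t$, the law tilted at $u$ then has density at least $e^{-2MX}$ with respect to the law tilted at $t$. Hence $\phi_i''(u)\ge e^{-2MX}\phi_i''(t)$, and
\begin{equation}\label{eq:var}
H_i(t)=\int_0^tu\,\phi_i''(u)\,du\ge\tfrac12e^{-2MX}t^2\phi_i''(t).
\end{equation}

Call a pair $(t,k)$ \emph{compatible} if $ta_i\ge X$ for $i\le k$ and $ta_i\le X$ for $i>k$. Its cost is
\[
C(t,k):=k\beta+\sum_{i>k}H_i(t).
\]
Start at $(0,0)$ and increase $t$ continuously, increasing $k$ by one whenever $ta_{k+1}=X$. Along this path of compatible pairs, the cost moves from $0$ to $d\beta$. It is continuous in $t$, and it rises by at most $\beta$ when $k$ increases by one. There is therefore a compatible pair with $t>0$ and
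\begin{equation}\label{eq:cost}
(1-\xi)\Lambda\le C(t,k)\le(1-\xi)\Lambda+\beta.
\end{equation}
Fix such a pair, and write $C=C(t,k)$. For small $\delta$, we have $C\le\Lambda$.

\subsection{The distinguishing event}

Use the shift $h_i$ in the coordinates $i\le k$ and the shift $a_i$ in the others. Let
\[
T=\sum_{i>k}L_i,\qquad \mu=\sum_{i>k}\phi_i'(t),\qquad B=2e^{MX}\sqrt\Lambda.
\]
Under the law tilted by $e^{tT}$, the variable $tT$ has mean $t\mu$ and, by \eqref{eq:var}, variance at most $B^2/2$. So the event $|tT-t\mu|\le B$ has tilted probability at least $1/2$. Undoing the tilt gives
\[
\PP(tT\ge t\mu-B)\ge\tfrac12\exp\Bigl(-\sum_{i>k}H_i(t)-B\Bigr).
\]
Independently, the first $k$ coordinates contribute a loss of at least $s\sum_{i\le k}a_i$ with probability at least $e^{-k\beta}$. Both events occur with probability at least $\frac12e^{-C-B}$, which exceeds $\delta^{1-\xi/2}$ for small $\delta$ by \eqref{eq:cost}. Hence \eqref{eq:quantbound} gives
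\[
t\mu-B+s\sum_{i\le k}ta_i\le(1+\xi)t\varepsilon.
\]
Now $t\mu=C-k\beta+\sum_{i>k}\phi_i(t)$. Compatibility gives $\beta\le\xi sta_i$ for $i\le k$, and $B\le\xi\Lambda$ for small $\delta$. Therefore
\begin{equation}\label{eq:almost}
(1-2\xi)\Lambda+\sum_{i>k}\phi_i(t)+(1-\xi)s\sum_{i\le k}ta_i\le(1+\xi)t\varepsilon.
\end{equation}
All terms on the left are nonnegative, so $t$ is at least a constant multiple of $\Lambda$.

For $i\le k$, we have $(1-\xi)sta_i\ge(1-2\xi)\Psi(ta_i)$. For $i>k$, put $\tau=ta_i\le X$. By \eqref{eq:regular}, $L_i\ge a_iU_i'(Y_i)-Ma_i^2/2$, and hence
\[
\phi_i(t)\ge\psi_*(\tau)-\frac{M\tau^2}{2t}\ge(1-2\xi)\psi_*(\tau).
\]
The last step holds for small $\delta$, because $t$ is then large and $\psi_*(\tau)/\tau^2$ is bounded away from zero on $(0,X]$ by Lemma~\ref{lem:envelope}. Substituting these bounds in \eqref{eq:almost} proves \eqref{eq:goal}. \qed

\section{Proofs for Section~\ref{sec:small}}

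\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

\emph{Upper bounds.} Let $v>\max\{G(g),\rho(\varepsilon)s(g)^2/2\}$. Since $\psi_g(\tau)\le s(g)\tau$, we have $\psi_g(\tau/\sqrt v)\le\Psi_\varepsilon(\tau)$ for all $\tau\ge0$. Let $\delta<\delta_0(\varepsilon,\eta)$, and consider private independent noise with second moments at most $\sigma_i^2$. By Theorem~\ref{thm:converse} and Lemma~\ref{lem:sufficient}, the noise of shape $g$ with variances $v(1+\eta)^2\sigma_i^2$ is private. Thus $V_g\le v(1+\eta)^2\Vind$ for all $d$ and $\Delta$. The log-concave case of Theorem~\ref{thm:converse} gives $V_g\le v(1+\eta)^2\Vlc$ for $v>G(g)$ in the same way.

\emph{Lower bound from one query.} Take $d=1$ and $\Delta=1$, and let $v<s(g)^2/\varepsilon^2$. By log-concavity, the privacy loss of shape $g$ at variance $v$ has supremum $s(g)/\sqrt v>\varepsilon$, and it exceeds $\varepsilon$ with positive probability. Hence $V_g\ge v$ for small $\delta$. Staircase and Laplace noise give $\Vind\le2/(\varepsilon^2\rho(\varepsilon))$ and $\Vlc\le2/\varepsilon^2$. This proves the lower bound $\rho(\varepsilon)s(g)^2/2$, and it shows that both limits are infinite when $s(g)=\infty$.

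\emph{Lower bound from many queries.} Let $g$ be admissible and $v<G(g)$. Let $S$ be the score of $g$ scaled to variance $v$, with cumulant function $\psi(\tau)=\psi_g(\tau/\sqrt v)$. By Lemma~\ref{lem:envelope}, there are $\tau>0$ and an admissible shape $f$ with $\psi_f(\tau)<\psi(\tau)$. Put $\gamma_0=\tau\psi'(\tau)-\psi(\tau)>0$. Since $\gamma_0+\psi_f(\tau)<\tau\psi'(\tau)$, we can choose
\[
\gamma>\gamma_0,\qquad q<q'<\psi'(\tau),\qquad\text{with}\quad\gamma+\psi_f(\tau)<\tau q.
\]
Take $d=\lceil\Lambda/\gamma\rceil$ and $\Delta_i=\varepsilon/(qd)$ for all $i$. For small $\delta$, we have $d\psi_f(\tau)\le\tau qd-\varepsilon-\Lambda$. Lemma~\ref{lem:sufficient} with $\alpha=\tau qd/\varepsilon$ then gives $V_f\le1$.

For shape $g$ at variance $v$ and shift $\Delta$, convexity gives $L\ge(\varepsilon/q)\bar S_d$, where $\bar S_d$ is the mean of $d$ independent copies of $S$. The rate function of $S$ equals $\gamma_0$ at $\psi'(\tau)$. Cram\'er's theorem \citep[Theorem~2.2.3]{DZ} therefore gives
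\[
\PP(L>\varepsilon q'/q)\ge\PP(\bar S_d>q')\ge e^{-d\gamma_0-o(d)}=\delta^{\gamma_0/\gamma+o(1)}.
\]
By \eqref{eq:tail}, this noise is not private for small $\delta$. Hence $V_g/V_f\ge v$, which gives the lower bound $G(g)$ in both limits. All competitors used here have identically distributed coordinates. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Assume $G(g)<\infty$, and let $Z$ have shape $g$ and variance $2G(g)$. By \eqref{eq:two}, its score satisfies $|S|\le1$ and $\E S^2\le1/2$. Let $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise, so that $yS\le S^2/2+H(y)$. Define an odd function by
\[
\varphi(z)=
\begin{cases}
0.7z+0.02z^3+0.004z^5,&0\le z\le4/3,\\
\frac3{16}(z^2+2z+2)-\frac15,&z>4/3.
\end{cases}
\]
It is increasing, and $\varphi(4/3)<1<\varphi(4/3+)$. For $z>4/3$, we have $\varphi'-H(\varphi)=0.7-\frac3{16}z^2$. For $0\le z<4/3$,
\[
\varphi'-H(\varphi)=0.7-0.185z^2+z^4\bigl(0.006-0.003z^2-0.00008z^4-0.000008z^6\bigr),
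\]
and the bracket is positive. Thus $\varphi'-H(\varphi)\ge0.7-\frac3{16}z^2$ almost everywhere. The jumps of $\varphi$ are upward, so integration by parts gives $\E\varphi'(Z)\le\E[\varphi(Z)S]$. It follows that
\[
0.7-\tfrac3{16}\E Z^2\le\E\bigl[\varphi(Z)S-H(\varphi(Z))\bigr]\le\tfrac14.
\]
Hence $2G(g)=\E Z^2\ge12/5$. \qed

\subsection{Proof of Theorem~\ref{thm:ggm}}\label{app:ggm}

Both ratios are at most $V_1/\Vlc$, so Corollary~\ref{cor:values} gives the upper bounds.

For the lower bounds, let $e_n=(n^{-1/2},\dots,n^{-1/2})\in\R^n$. Let $f$ be a Huber shape or $g_p$ with $1\le p\le2$, and let $J(f)$ be its Fisher information. By Lemma~\ref{lem:profile}, the worst shift in a box is a corner. By local asymptotic normality \citep[Theorem~7.2 and Example~7.8]{vdV}, the privacy loss at variance $v$ and shift $e_n$ converges in law to $N(m^2/2,m^2)$, where $m^2=J(f)/v$. So $D_\varepsilon$ converges to the Gaussian value $\Phi(m/2-\varepsilon/m)-e^\varepsilon\Phi(-m/2-\varepsilon/m)$ \citep{BW}. This value is strictly increasing in $m$, and its logarithm is asymptotic to $-\varepsilon^2/(2m^2)$ as $m\downarrow0$. Consequently,
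\begin{equation}\label{eq:lan}
\lim_{n\to\infty}V_f(\varepsilon,\delta,e_n)=J(f)\,V_2(\varepsilon,\delta,1),\qquad
V_2(\varepsilon,\delta,1)\sim v_\delta:=\frac{2\Lambda}{\varepsilon^2}\quad(\delta\downarrow0).
\end{equation}
Here $J(g_p)=p^2\Gamma(3/p)\Gamma(2-1/p)/\Gamma(1/p)^2$, which equals $2$ at $p=1$ and $1$ at $p=2$. Below, $n$ is taken sufficiently large after $\delta$ has been fixed. We also use the fact that deleting coordinates cannot increase a calibrated variance.

\emph{The first limit.} Fix $p\in(1,2)$ and $\eta>0$, and take $\Delta=(1,e_n)$. By \eqref{eq:lan}, $V_1\ge(2-o(1))v_\delta$. Rotation invariance gives $V_2\sim2v_\delta$, and the first coordinate alone gives $V_\infty\ge1/(12\delta^2)$.

Consider shape $g_p$ at variance $(1+\eta)J(g_p)v_\delta$. By \eqref{eq:lan}, there is a fixed $\varepsilon_1<\varepsilon$ such that the last $n$ coordinates are $(\varepsilon_1,\delta/2)$-private for small $\delta$. Write the first coordinate as $bY$, where $Y$ has density proportional to $e^{-|y|^p}$ and $b$ is of order $\sqrt\Lambda$. The variable $|Y|^p$ has a gamma distribution with shape $1/p\le1$, so $\PP(|Y|^p>2\Lambda)\le\delta^2$. Outside this event, the privacy loss of the first coordinate is at most
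\[
\frac pb\Bigl(|Y|+\frac1b\Bigr)^{p-1}=O(\Lambda^{1/2-1/p})=o(1).
\]
That coordinate is therefore $(\varepsilon-\varepsilon_1,\delta/2)$-private for small $\delta$. Basic composition gives $V_p\le(1+\eta)J(g_p)v_\delta$. Letting $\eta\downarrow0$ and $p\uparrow2$ proves the first limit.

\emph{The second limit.} Fix $\eta>0$ and a Huber shape $f$ with $J(f)\le1+\eta$. Take $\Delta=(\kappa\sqrt\Lambda,e_n)$. At variance $(1+\eta)^2v_\delta$, the privacy loss of the first coordinate is at most $\kappa s(f)\varepsilon$. For a sufficiently small fixed $\kappa>0$, basic composition and \eqref{eq:lan} give $V_f\le(1+\eta)^2v_\delta$ for small $\delta$.

It remains to bound $V_p$ from below for all $p$. \citet[Appendix~D.2]{ZOZ} prove that, for fixed $\varepsilon,\eta>0$,
\[
\inf_{p\in[1+\eta,\infty]}V_p(\varepsilon,\delta,1)\longrightarrow\infty\qquad(\delta\downarrow0).
\]
The first coordinate gives $V_p\ge\kappa^2\Lambda\,V_p(\varepsilon,\delta,1)$, so $\inf_{p\ge1+\eta}V_p/v_\delta\to\infty$.

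For $p\le1+\eta$, concavity gives $I_{g_p}(u)\ge2g_p(0)\min\{u,1-u\}$. The right side is the profile of Laplace noise with variance $1/(2g_p(0)^2)$. By Lemma~\ref{lem:profile} and \eqref{eq:lan},
\[
V_p\ge2g_p(0)^2\,V_1\ge2g_p(0)^2(2-o(1))v_\delta,
\]
where the $o(1)$ does not depend on $p$. Since $2g_p(0)^2\to1$ as $p\downarrow1$, letting $\eta\downarrow0$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:all}}

Adding the limiting uniform and Laplace cases to \eqref{eq:Istar} does not change the infimum. Hence, by scaling,
\begin{equation}\label{eq:line}
\text{if the density with profile $\ell_{s,\lambda}$ has variance at most $\sigma^2$, then }\ \ell_{s,\lambda}\ge I_*/\sigma.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

\emph{Upper bound.} Let $f$ be symmetric and log-concave with variance at most $\sigma^2$, and fix $u_0\le1/2$. By concavity and symmetry, there are $s,\lambda\ge0$ with $\ell_{s,\lambda}\ge I_f$ and equality at $u_0$. The larger profile has the smaller variance, so \eqref{eq:line} applies and gives $I_f(u_0)\ge I_*(u_0)/\sigma$. Thus $I_f\ge I_*/\sigma$.

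Let $c=\sup_uI_g(u)/I_*(u)$, and assume it is finite. Shape $g$ at variance $c^2\sigma^2$ has profile at most $I_*/\sigma$. By Lemma~\ref{lem:profile}, it is private whenever some independent symmetric log-concave noise with variances at most $\sigma^2$ is private. Hence $R(Y)\le c^2$. In particular, $R(Z_*/\sqrt{C_*})\le C_*$.

\emph{Lower bound.} Let $Y$ be arbitrary with $\E Y^2=1$, let $v>R(Y)$, and let $F$ be the distribution function of $\sqrt v\,Y$. Fix a unit-variance profile $\ell_{s,\lambda}$ with $s,\lambda>0$. For small $a>0$, consider the instance
\[
d=1,\qquad\Delta=a,\qquad\varepsilon=sa,\qquad\delta=\lambda(e^{sa}-1)/s.
\]
Lemma~\ref{lem:profile}(ii) gives $\Vlc\le1$, so $\sqrt v\,Y$ is private in this instance. Testing with left and right half-lines gives
\[
F(x+a)-F(x)\le(e^{sa}-1)\bigl(\min\{F(x),1-F(x+a)\}+\lambda/s\bigr).
\]
So $F$ is Lipschitz, and $F'\le\ell_{s,\lambda}(F)$ at every point of differentiability. Taking the infimum gives $F'\le I_*(F)$ almost everywhere on $\{0<F<1\}$. If $Y$ has shape $g$, this says that $I_g\le\sqrt v\,I_*$, and the formula in (i) follows. For Laplace noise, $I_g(u)=\sqrt2\min\{u,1-u\}$. By concavity of $I_*$, the ratio is largest at $u=1/2$, where its square is $6$.

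For general $Y$, let $Q_Y$ and $Q_*$ be the quantile functions of $Y$ and $Z_*$. By \eqref{eq:quantile}, $Q_*\circ F$ is $1$-Lipschitz on $\{0<F<1\}$. Letting $v\downarrow R(Y)$, we obtain
\begin{equation}\label{eq:spread}
\sqrt{R(Y)}\,\bigl(Q_Y(u')-Q_Y(u)\bigr)\ge Q_*(u')-Q_*(u),\qquad0<u<u'<1.
\end{equation}
Squaring and integrating gives $R(Y)\operatorname{Var}(Y)\ge C_*$, and hence $R(Y)\ge C_*$. If equality holds, then $\E Y=0$ and \eqref{eq:spread} is an equality almost everywhere. Therefore $\sqrt{C_*}\,Q_Y=Q_*$ almost everywhere. \qed

\subsection{Proof of Proposition~\ref{prop:additive}}\label{app:additive}

The tail recursion below follows the lower-bound method of \citet{GDGK}. After multiplying by random signs, as in Appendix~\ref{app:converse}, we may assume that the $Z_i$ are symmetric. Consider one coordinate $Z$ with positive sensitivity, scaled so that the sensitivity is one, and let $\E Z^2=\sigma^2$.

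Fix $t>0$ and put $\lambda=tD_t(Z;1)/(e^t-1)$. The distribution function of $Z$ satisfies $F(0)\ge1/2$ and
\[
F(x+1)+\lambda/t\le e^t\bigl(F(x)+\lambda/t\bigr).
\]
Let $T$ have profile $\ell_{t,\lambda}$. For every integer $k\ge1$,
\[
F(-k)\ge\bigl((\tfrac12+\lambda/t)e^{-tk}-\lambda/t\bigr)_+=\PP(T\le-k).
\]
So $|Z|$ stochastically dominates $\lfloor|T|\rfloor$, and $\|T\|_2\le\sigma+1$. By \eqref{eq:line} and Lemma~\ref{lem:profile}(ii),
\[
D_t\bigl((\sigma+1)Z_*;h\bigr)\le D_t(Z;1),\qquad|h|\le1.
\]
This extends to $t=0$ by continuity. It extends to negative $t$ because symmetric noise satisfies $D_{-t}=1-e^{-t}+e^{-t}D_t$. The last part of Lemma~\ref{lem:profile} completes the proof. \qed

\end{document}
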